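\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Gaussian Database Alignment at the Exact Recovery Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two databases of $n$ users with jointly Gaussian features can be aligned exactly when the mutual information per user exceeds about $2\log n$. We analyze this transition for an arbitrary covariance in any dimension. There are two obstructions. Short cycles of misaligned users are asymptotically Poisson, with an explicit mean. Long cycles appear abruptly, at a point that we locate to within $o(1/\log n)$. Away from that point we determine the optimal success probability up to $o(1)$. In very high dimension the threshold is $2\log n-(8\pi^2+o(1))/\log n$, and at mutual information $2\log n-t/\log n$ with $t>8\pi^2$ the optimal number of misaligned users is $n^{1/2-\pi\sqrt{2/t}+o(1)}$.
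\end{abstract}

\section{Introduction}

Suppose that two sources each hold one feature vector for every member of a population of $n$ users. The two vectors of a user are jointly Gaussian with known statistics, but the sources use unrelated identifiers. An observer who wants to merge the databases, or to deanonymize one of them, must recover the correspondence from correlation alone. We ask how much correlation this takes, and how alignment breaks down when there is slightly too little.

Cullina, Mittal and Kiyavash \cite{CMK} studied the question for finite alphabets. For Gaussian features with mutual information $I$, Dai, Cullina and Kiyavash \cite{DCK19} proved that exact alignment is possible if $I\ge2\log n+\omega(1)$. They proved a converse for $I\le(2-\Omega(1))\log n$, assuming equal correlations and growing dimension $d$. For equal correlations, Kunisky and Niles-Weed \cite{KNW} counted the errors of maximum likelihood, and Wang, Wu, Xu and Yolou \cite{WWXY} gave a necessary condition within $O(\log d)$ of the sufficient one. Wang and Hu \cite{WH} recently extended the first-order converse to every covariance, and list the critical window around $2\log n$ as open. These converses come from swaps of two users. Almost exact alignment has a lower threshold, near $\log n$ \cite{DCK20,WWXY,WYFM}.

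The closest work to ours is \cite{DCK23}. For weak correlations, its bound on the number of errors jumps from about $\sqrt n$ to zero at $I\approx2\log n$. A matching converse is proved there for the limiting model with independent edge weights, when $I\le2\log n-\omega(\log\log n)$. The authors attribute the jump to long cycles through true pairs of low likelihood, and they ask for the finer structure of the transition.

We determine this structure for every covariance. Swaps do not give the true threshold in high dimension, and the jump turns out to be a continuous curve on the scale $1/\log n$.

The problem is related to that of the minimum mean-weight cycle in a complete graph with independent weights. There, Mathieu and Wilson \cite{MW} and Ding, Sun and Wilson \cite{DSW} obtained a correction $\pi^2/(2\log^2n)$ by confining the partial sums along a cycle to an interval. We borrow this idea. The additional work is to find the correct interval for database alignment and to handle the dependence between likelihoods uniformly over all covariances.

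\section{Model}

\paragraph{Notation}
We write $L=\log n$, $[n]=\{1,\dots,n\}$, and $|x|$ for the Euclidean norm. The dimension and the covariance may depend arbitrarily on $n$. The positive constants $c,C$ may change from line to line. They may depend on parameters declared fixed, but not on $n$, on the covariance, or on the length of a path or cycle. Inequalities are asserted for large $n$, and ``with high probability'' means with probability $1-o(1)$.

\subsection{General problem formulation}

A uniformly random bijective matching $M$ relates two sets of $n$ identifiers. Each matched pair receives an independent copy of a Gaussian vector $(X,Y)$ with known mean and known nonsingular covariance. The first database lists the vectors $X$ and the second lists the vectors $Y$. An algorithm, possibly randomized, sees both and returns a bijective matching. Its number of errors is the number of pairs of $M$ that it misses.

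\paragraph{Canonical form of covariance}
We assume that $X$ and $Y$ are not independent. After an affine change of coordinates in each database and removal of uncorrelated coordinates, the pairs $(X_i,Y_i)$, $i\in[d]$, are independent and centered, with unit variances and correlations $\rho_i\in(0,1)$ \cite[Appendix A]{DCK19}. Put
\[
r_i=\frac{\rho_i}{1+\sqrt{1-\rho_i^2}},\qquad
\alpha_i=\frac{\rho_i^2}{1-\rho_i^2}=\frac{4r_i^2}{(1-r_i^2)^2}.
\]

\subsection{Correlation measures}

As in \cite{DCK19}, the log likelihood ratio of a true pair has mean and variance
\[
I=-\frac12\sum_i\log(1-\rho_i^2),\qquad \sigma^2=\sum_i\rho_i^2\le2I.
\]
We also need
\[
J=-\sum_i\log(1-r_i^2),\qquad \Delta=2J-I=-\sum_i\log(1-r_i^4).
\]
Thus $I/2\le J\le I$. The quantity $J$ is the Chernoff exponent per user of a long cycle; see \cite[Section 2.2]{KNW} for equal correlations. We measure its distance from $\log n$ by
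\[
\delta=\log n-J,\qquad \kappa=(\log n-J)\log n .
\]
Finally, for $k\ge2$ define
\begin{gather}
p_k=\frac1\pi\int_0^\infty\prod_{i=1}^d\prod_{j=1}^{k-1}\Big(1+(1+t^2)\,\alpha_i\sin^2\frac{\pi j}{k}\Big)^{-1/2}\frac{dt}{1+t^2},\label{eq:pk}\\
\lambda_k=\binom nk(k-1)!\,p_k,\qquad \Lambda=\sum_{2\le k\le\log n}\lambda_k .\notag
\end{gather}

\section{Results}

\paragraph{MAP estimation}
The MAP estimator maximizes the probability of exact alignment, and it is computed by solving one linear assignment problem.

\begin{theorem}\label{thm:ach}
\textbf{\upshape(Achievability)} If $\limsup\kappa<4\pi^2$, then the MAP estimator is exactly correct with probability $e^{-\Lambda}+o(1)$, and $\Lambda=\Theta\big(n^2e^{-I}/(1+\sigma)\big)$. In particular, this probability tends to one if and only if
\[
I+\log(1+\sigma)\ge2\log n+\omega(1).
\]
\end{theorem}

\begin{theorem}\label{thm:con}
\textbf{\upshape(Converse)} If $\liminf\kappa>4\pi^2$, or if $I+\log(1+\sigma)\le2\log n-\omega(1)$, then every algorithm is exactly correct with probability $o(1)$.
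\end{theorem}

So exact alignment requires $I$ to clear two levels:
\[
2\log n-\log(1+\sigma)+\omega(1)\qquad\text{and}\qquad 2\log n-\Delta-\frac{8\pi^2+o(1)}{\log n}.
\]
Up to subsequences, the only case in which we do not determine the success probability is $\kappa\to4\pi^2$ with $\Lambda$ bounded. Since $I\ge2\log n$ implies $\kappa\le0$, and $\sigma^2\le2I$, these theorems contain Theorems 1 and 2 of \cite{DCK19}.

For equal correlations and $I\sim2L$ we have $\sigma^2=\Theta(\min(d,L))$ and $\Delta=2d\log\cosh(I/2d)$. The threshold is therefore as follows.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|l}
dimension & threshold for $I$\\\hline
$d\le(2-\Omega(1))L^2/\log L$ & $2L-\frac12\log\min(d,L)$, with a window of constant width\\
$d\ge(2+\Omega(1))L^2/\log L$ & $2L-(1+o(1))\,(L^2/d+8\pi^2/L)$\\
$d=\omega(L^3)$ & $2L-(8\pi^2+o(1))/L$
\end{tabular}
\end{center}
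In general $\Lambda$ cannot be replaced by the swap term $\lambda_2$. For example, let $1-\rho_1^2=1/L$, $\sum_{i\ge2}\rho_i^4\to0$ and $J=L$. Rescaling $t$ by $\sigma$ in \eqref{eq:pk} gives $\lambda_k\to k^{-5/2}/(4\sqrt\pi)$ for every fixed $k$.

The theorems also apply to Gaussian planted matching \cite{DCK23}, where weights are independent, $\calN(\mu,1)$ on $M$ and $\calN(0,1)$ elsewhere. Take $\alpha_i=\mu^2/d$ and let $d\to\infty$ with $n$ fixed. In the notation of Section~\ref{sec:map}, the matrix $\ip{a_u}{b_v}/\mu$ converges in law to these weights, so the success probabilities converge. Also $(I,J,\sigma)\to(\mu^2/2,\mu^2/4,\mu)$. Letting $d$ grow fast enough with $n$ shows that the exact recovery threshold of that model is $\mu^2=4L-(16\pi^2+o(1))/L$.

\paragraph{Partial alignment}
The next two results count errors throughout the range $I\sim2\log n$. Let
\[
\gamma=\frac12-\frac{\pi}{\sqrt{\max(\kappa,4\pi^2)}} .
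\]

\begin{theorem}\label{thm:achP}
\textbf{\upshape(Achievability)} If $I=(2+o(1))\log n$, then for every fixed $\chi>0$ the MAP estimator makes at most $n^{\gamma+\chi}$ errors with high probability.
\end{theorem}

\begin{theorem}\label{thm:conP}
\textbf{\upshape(Converse)} If $I=(2+o(1))\log n$ and $\liminf\kappa>4\pi^2$, then for every fixed $\chi>0$ every algorithm makes at least $n^{\gamma-\chi}$ errors with high probability.
\end{theorem}

When $\Delta=o(1/L)$ and $I=2L-t/L$, we have $\kappa=t/2+o(1)$. The error exponent then rises continuously from $0$ to $1/2$ as $t$ goes from $8\pi^2$ to infinity.

\section{MAP estimation}\label{sec:map}

\paragraph{Matching algorithm}
Multiply $X_i$ by $\sqrt{\alpha_i}$ and divide $Y_i$ by $\sqrt{1-\rho_i^2}$. For the analysis, label the users by $[n]$ so that $M$ is the identity. User $v$ then has features
\[
a_v\sim\calN(0,\operatorname{diag}(\alpha)),\qquad b_v=a_v+z_v,
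\]
where $z_v$ is standard Gaussian and all the $a_v,z_v$ are independent. The MAP estimator minimizes the sum of $|b_v-a_u|^2$ over the pairs it matches. Assigning $b_v$ to $a_u$ instead of $a_v$ changes the log likelihood by
\[
g(u,v)=\ip{z_v}{a_u-a_v}-\tfrac12|a_u-a_v|^2 .
\]
We call $(u,v)$ a \emph{step} and $g(u,v)$ its \emph{gain}. Paths and cycles are directed and have distinct users, and cycles have length at least two. Their gain is the sum of the gains of their steps. A cycle is \emph{augmenting} if its gain is nonnegative.

Ties have probability zero. Hence the MAP estimator is correct exactly when there is no augmenting cycle, and the users it misaligns form a disjoint union of augmenting cycles. Since $\E e^{g(u,v)}=1$, the event
\[
\calG=\{g(u,v)\le3L\text{ for all }u\ne v\}
\]
has probability at least $1-1/n$.

It suffices to prove each limit statement along a further subsequence of an arbitrary subsequence. We use this whenever we split into asymptotic cases.

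\subsection{Cycle and path estimates}

Let $K(x,y)=e^{-|x-y|^2/8}$, viewed also as an integral operator on the square-integrable functions of $a_1$. Let $R_k=\E\prod_{t=1}^kK(a_{t-1},a_t)$, where $a_0=a_k$. The circulant computation of $R_k$ follows \cite{DCK19,KNW}.

\begin{lemma}\label{lem:cycle}
We have $\|K\|\le e^{-J}$, $R_2=e^{-I}$, and $e^{-kJ}\le R_k\le e^{-kJ+\Delta}$ for $k\ge2$. A given $k$-cycle is augmenting with probability $p_k\le R_k$. Moreover,
\begin{equation}\label{eq:count}
n^kR_k\le n^2e^{-I}e^{(k-2)\delta},\qquad \lambda_2=\Theta\Big(\frac{n^2e^{-I}}{1+\sigma}\Big),
\end{equation}
and if $I\ge1$ then
\begin{equation}\label{eq:lambda}
\lambda_k\le C\lambda_2\,k^{-3/2}e^{(k-2)\delta}.
\end{equation}
\end{lemma}

\begin{proof}
Put $V=\sum_{t=1}^k|a_{t-1}-a_t|^2$ and $x_{ij}=\alpha_i\sin^2(\pi j/k)$ for $0\le j<k$. The Laplacian of the cycle has eigenvalues $4\sin^2(\pi j/k)$, so $\E e^{-sV/8}=\prod_{i,j}(1+sx_{ij})^{-1/2}$ for $s\ge0$. With $\omega=e^{2\pi\sqrt{-1}/k}$ we have $1+x_{ij}=|1-r_i^2\omega^j|^2/(1-r_i^2)^2$. Hence
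\[
R_k=\prod_i\frac{(1-r_i^2)^k}{1-r_i^{2k}},
\]
which gives all the claims about $R_k$. The operator $K$ is symmetric and Hilbert--Schmidt, so $\|K\|^{2k}\le\operatorname{tr}K^{2k}=R_{2k}$. Letting $k\to\infty$ bounds the norm.

Given the $a_t$, the gain of the cycle is $\calN(-V/2,V)$. Craig's formula \cite{Craig} states that
\[
\Pr[\calN(0,1)\ge x]=\frac1\pi\int_0^\infty e^{-x^2(1+t^2)/2}\frac{dt}{1+t^2}\qquad(x\ge0).
\]
Taking $x=\sqrt V/2$ and averaging gives \eqref{eq:pk}. With $q_{ij}=x_{ij}/(1+x_{ij})$, this reads
\[
p_k=\frac{R_k}{\pi}\int_0^\infty\prod_{i,j}(1+q_{ij}t^2)^{-1/2}\frac{dt}{1+t^2}.
\]
Since $q_{ij}\ge\rho_i^2\sin^2(\pi j/k)$, we have $\sum q_{ij}\ge k\sigma^2/2$. By Bernoulli's inequality the integrand is at most $(1+t^2)^{-1-k\sigma^2/4}\le(1+(1+k\sigma^2/4)t^2)^{-1}$. For $k=2$ it is at least $e^{-(1+\sigma^2/2)t^2}$. Therefore
\[
p_k\le\frac{R_k}{\sqrt{4+k\sigma^2}},\qquad p_2\ge\frac{e^{-I}}{\sqrt{2\pi(2+\sigma^2)}} .
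\]
This gives the order of $\lambda_2$. If $\sigma^2\le1/2$ then $I\le\sigma^2<1$. So $I\ge1$ implies $\sigma^2>1/2$, and \eqref{eq:lambda} follows.
\end{proof}

\begin{definition}
The model is \emph{near-critical} if $I=(2+o(1))L$ and $J=(1+o(1))L$. Equivalently, $\delta$ and $\Delta$ are both $o(L)$.
\end{definition}

Assume this for the rest of the subsection. Then almost all of the information is carried by weakly correlated features. Put $\eta=\sqrt{\Delta/L}=o(1)$. Call feature $i$ \emph{weak} if $r_i^2\le\eta$, and \emph{strong} otherwise. Comparing power series gives $-x\log(1-x)\le-2\log(1-x^2)$, so the strong features contribute at most $2\Delta/\eta=o(L)$ to $J$. Hence
\begin{equation}\label{eq:weak}
\max_{i\text{ weak}}\alpha_i=o(1),\qquad\sum_{i\text{ weak}}\alpha_i=(4+o(1))L,\qquad\sum_{i\text{ strong}}\rho_i^2=o(L).
\end{equation}
Write $x^\circ$ for the vector $x$ with its strong coordinates set to zero. Uniformly in $x\in\R^d$,
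\begin{equation}\label{eq:gauss}
\E e^{-|x^\circ-a_1^\circ|^2/4}=\prod_{i\text{ weak}}\frac{e^{-x_i^2/(4+2\alpha_i)}}{\sqrt{1+\alpha_i/2}}\le n^{-1+o(1)}e^{-|x^\circ|^2/(4+o(1))}.
\end{equation}
We measure how badly the two records of user $v$ fit each other by
\[
h_v=-\ip{z_v}{a_v^\circ}-\tfrac12|a_v^\circ|^2 .
\]

\paragraph{Change of measure}
Consider users $1,\dots,k$, and call $(t-1,t)$ step $t$. Let $y_t=a_{t-1}-a_t$ for $t\ge2$. We use three choices of $y_1$:
\[
y_1=a_k-a_1\ \ (\text{cycle}),\qquad y_1=-a_1^\circ\ \ (\text{rooted path}),\qquad y_1=0\ \ (\text{free path}).
\]
Only the cycle has a step $1$, namely $(k,1)$. Put $g_t=\ip{z_t}{y_t}-|y_t|^2/2$ and $S=\sum_{t=1}^kg_t$. Thus $S$ is the gain of the cycle or path, plus $h_1$ in the rooted case. Let $Z=\E e^{S/2}$, and let $\Q$ have density $e^{S/2}/Z$ with respect to the original law. For any event $\calE$ concerning these users,
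\begin{equation}\label{eq:tilt}
\Pr[\calE]=Z\,\E_\Q[e^{-S/2};\calE].
\end{equation}
Under $\Q$, the law of the $a_t$ is reweighted by $\exp(-\sum_t|y_t|^2/8)$. The vectors $\xi_t=z_t-y_t/2$ are independent standard Gaussians, independent of all the $a_t$. For each step $t$,
\begin{equation}\label{eq:gh}
g_t=\ip{\xi_t}{y_t},\qquad h_t=-\ip{\xi_t}{a_t^\circ}-\tfrac12\ip{a_{t-1}^\circ}{a_t^\circ}.
\end{equation}
For the cycle, $Z=R_k$. For the paths, $Z=\ip{f}{K^{k-1}1}$, with $f(x)=e^{-|x^\circ|^2/8}$ in the rooted case and $f=1$ in the free case. Lemma~\ref{lem:cycle} and \eqref{eq:gauss} at $x=0$ give, for all $k\ge1$,
\begin{equation}\label{eq:Z}
n^kZ\le n^{1/2+o(1)}e^{(k-1)\delta}\ \ (\text{rooted}),\qquad n^kZ\le n\,e^{(k-1)\delta}\ \ (\text{free}).
\end{equation}

\begin{definition}
Fix $\eps\in(0,1)$. A step $(u,v)$ is \emph{regular} if $|h_v|\le\eps L$ and
\begin{equation}\label{eq:regular}
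\big||a_u-a_v|^2-8L\big|\le\eps L,\qquad\big||a_v^\circ|^2-4L\big|\le\eps L,\qquad|\ip{a_u^\circ}{a_v^\circ}|\le\eps L.
\end{equation}
\end{definition}

The next two lemmas are proved in Appendix~\ref{app}. The first says that irregular steps are rare under $\Q$. The second is the source of the constant $4\pi^2$.

\begin{lemma}\label{lem:irregular}
In a near-critical model, for each of the three measures $\Q$, every $k\ge2$ and every set $B$ of steps,
\[
\Q[\text{all steps in $B$ are irregular}]\le n^{-c|B|},\qquad c=c(\eps)>0.
\]
\end{lemma}

\begin{lemma}\label{lem:walk}
Fix $w>0$ and $0<\beta<4\pi^2/w^2$. There are positive constants $\eps_0<1$, $\zeta$ and $C$, depending only on $w$ and $\beta$, with the following property. Let $0=S_0,S_1,\dots,S_k$ have independent centered Gaussian increments, whose variances are within $\eps_0L$ of $8L$. Then
\[
\E\big[e^{\zeta S_k/L};\ S_t-S_s\le wL\text{ for all }0\le s\le t\le k\big]\le Ce^{-\beta k/L}.
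\]
\end{lemma}

\subsection{Achievability analysis}

When $\delta>0$, the Chernoff bounds in \eqref{eq:count} grow like $e^{\kappa k/L}$ and cannot be summed. However, the factor $n^{1/2}$ in \eqref{eq:Z} suggests that no rooted path gains much more than $L$. By Lemma~\ref{lem:walk}, respecting this restriction costs a long cycle a factor of about $e^{-4\pi^2k/L}$. Lemma~\ref{lem:flat} makes this precise. Lemma~\ref{lem:pairs} then controls overlapping cycles, and Lemma~\ref{lem:poisson} gives the Poisson approximation for short ones.

\begin{definition}
Fix $w>0$ and $\eps\in(0,1)$. A user $v$ is \emph{ambiguous} if $h_v\ge-\eps L$. A \emph{climb} is a path that starts at an ambiguous user and has gain greater than $wL$. It is \emph{minimal} if no proper subpath is a climb. Let $\calW$ be the set of users that lie on a minimal climb. A path or cycle is \emph{flat} if it contains no climb and each of its steps has gain at most $3L$.
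\end{definition}

On $\calG$, every path or cycle that avoids $\calW$ is flat.

\begin{lemma}\label{lem:flat}
Fix $w>0$ and $0<\bar\kappa<4\pi^2/w^2$. Suppose the model is near-critical and $\kappa\le\bar\kappa$. For every sufficiently small fixed $\eps$:
\begin{enumerate}
\item[(a)] the expected number of flat augmenting $k$-cycles is at most $C\lambda_2k^{-1}e^{-ck/L}$;
\item[(b)] $\E[|\calW|;\calG]\le n^{(1-w+\eps)/2+o(1)}$;
\item[(c)] with high probability, every flat path with $k\ge L^3$ users has gain less than $-k/L^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $\bar\kappa<\beta_1<\beta_2<\beta_3<4\pi^2/w^2$. Take $\eps_0$ and $\zeta$ from Lemma~\ref{lem:walk} for $(w,\beta_3)$, and let $\eps\le\eps_0$. For $x\ge0$, let $\calF(x)$ be the event that the path $(2,\dots,k-1)$ is flat and has gain at least $-x$. For $k\le3$ this is the sure event. We first show that, under each of the three measures,
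\begin{equation}\label{eq:flat}
\Q[\calF(x)]\le Ce^{(\zeta x-\beta_2k)/L}.
\end{equation}

Let $\calF_B$ be the part of $\calF(x)$ on which $B$ is the set of irregular steps among $3,\dots,k-1$. The regular steps form at most $|B|+1$ runs. Discard the irregular steps and the first step of each run. A regular step ends at an ambiguous user, so every remaining step starts at one. On $\calF_B$, every block of consecutive remaining steps therefore has gain at most $wL$. At least $k-4-2|B|$ steps remain, and their total gain is at least $-x-3L(2|B|+1)$.

Condition on the $a_t$, which must satisfy \eqref{eq:regular} at the remaining steps. By \eqref{eq:gh}, the gains are independent centered Gaussians. Markov's inequality and Lemma~\ref{lem:walk}, applied to each run, give
\[
\Q[\calF_B]\le C^{|B|+1}e^{(\zeta x-\beta_3k)/L}.
\]
Lemma~\ref{lem:irregular} also gives $\Q[\calF_B]\le n^{-c|B|}$. Choose $\tau>0$ with $(1-\tau)\beta_3>\beta_2$. Take the geometric mean of the two bounds with weights $1-\tau$ and $\tau$, and sum over $B$:
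\[
\Q[\calF(x)]\le Ce^{(\zeta x-(1-\tau)\beta_3k)/L}(1+Cn^{-c\tau})^k.
\]
This proves \eqref{eq:flat}.

(a) A flat augmenting cycle satisfies $S\ge0$ and $\calF(9L)$. The latter event does not involve $\xi_1$. Given everything except $\xi_1$, the variable $S$ is Gaussian under $\Q$ with variance $|y_1|^2$. So the conditional expectation of $e^{-S/2}\mathbf 1\{S\ge0\}$ is at most $\min(1,|y_1|^{-1})$. Also $\Q[|y_1|^2<L]\le n^{-c}$ by Lemma~\ref{lem:irregular}. By \eqref{eq:tilt} and \eqref{eq:flat}, the cycle is flat and augmenting with probability at most
\[
R_k\Big(L^{-1/2}\Q[\calF(9L)]+\min\big(n^{-c},\Q[\calF(9L)]\big)\Big)\le CR_kL^{-1/2}e^{-\beta_1k/L},
\]
where we again bounded the minimum by a geometric mean. There are at most $n^k/k$ cycles. By \eqref{eq:count} and $\sigma^2\le2I$, we have $n^kR_k\le C\lambda_2\sqrt L\,e^{\bar\kappa k/L}$, and (a) follows.

(b) On $\calG$, a minimal climb $(1,\dots,k)$ satisfies $\calF(6L)$, and as a rooted path it has $S\ge(w-\eps)L$. By \eqref{eq:tilt}, \eqref{eq:Z} and \eqref{eq:flat},
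\[
\E[|\calW|;\calG]\le n^{1/2-(w-\eps)/2+o(1)}\sum_kke^{-(\beta_2-\bar\kappa)k/L},
\]
and the sum is $O(L^2)$.

(c) A flat path with gain at least $-k/L^2$ satisfies $\calF(6L+k/L^2)$. Using the free path measure, the expected number of such paths with $k$ users is at most
\[
Cn\exp\Big(\frac{k}{2L^2}+\frac{\zeta k}{L^3}-\frac{(\beta_2-\bar\kappa)k}{L}\Big).
\]
The sum over $k\ge L^3$ is $o(1)$.
\end{proof}

\begin{definition}
Given $w$ and $\eps$, a cycle is \emph{confined} if it is augmenting, all its steps are regular, and every block of cyclically consecutive steps has gain in $[-wL,wL]$.
\end{definition}

\begin{lemma}\label{lem:pairs}
Fix $w\in(0,1)$ and $0<\beta<4\pi^2/w^2$, and then fix a sufficiently small $\eps$. In a near-critical model, for $2\le k,k'\le L^3$, the expected number of ordered pairs of distinct confined cycles that have lengths $k,k'$ and share a user is at most
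\[
n^{-(1-w)/2+3\eps}\exp\big((k+k')\max(\kappa-\beta,0)/L\big).
\]
\end{lemma}

\begin{proof}
Take $\eps\le\min(\eps_0,(1-w)/8)$. Fix distinct intersecting cycles $\Gamma,\Gamma'$ with $s$ users in their union. Their common users and common steps form $q\ge1$ disjoint paths, which we call \emph{segments}. A segment may be a single user. The first user of a segment is a \emph{merge}: its predecessors in $\Gamma$ and $\Gamma'$ differ. The last user is a \emph{split}: its successors differ. We show that
\begin{equation}\label{eq:pair}
\Pr[\Gamma\text{ and }\Gamma'\text{ are confined}]\le n^{-q((1-w)/2-2\eps)}e^{-s(J+\beta/L)}.
\end{equation}

For a user $v$ that is not a merge, write $g_v$ for the gain of the unique step into $v$. For a merge, write $g_v,g_v'$ for the two gains. Suppose both cycles are confined. Then the sum of their gains is nonnegative. The common steps, which this sum counts twice, have total gain at most $qwL$. Each merge has $h_v\le\eps L$. Therefore
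\begin{equation}\label{eq:weight}
1\le n^{q(w+\eps)/2}\prod_{v\text{ not a merge}}e^{g_v/2}\prod_{v\text{ a merge}}e^{(g_v+g_v'-h_v)/2}.
\end{equation}
We integrate the right side over the event in \eqref{eq:pair}. First fix the $a_v$, satisfying \eqref{eq:regular} at every step. The factor of user $v$ then depends only on $z_v$.

\emph{Noise at the merges.} If $v$ has predecessors $u$ and $u'$, a Gaussian integral gives
\[
\E_{z_v}e^{(g_v+g_v'-h_v)/2}=K(a_u,a_{u'})\exp\Big(\frac{\ip{a_u^\circ+a_{u'}^\circ}{a_v^\circ}}4-\frac{|a_v^\circ|^2}8\Big)\le K(a_u,a_{u'})\,n^{-1/2+5\eps/8}.
\]

\emph{Noise at the other users.} If $v$ has the single predecessor $u$, the factor $e^{g_v/2}$ has mean $K(a_u,a_v)$ and tilts $g_v$ to $\calN(0,|a_u-a_v|^2)$. These $s-q$ users form at most $2q$ disjoint blocks: at most $q$ along $\Gamma$, and at most $q$ along the part of $\Gamma'$ outside $\Gamma$. Within each block, all sums of consecutive gains must lie in $[-wL,wL]$. By Lemma~\ref{lem:walk}, this has tilted probability at most $C^qe^{-\beta s/L}$.

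\emph{Features.} It remains to integrate the product of the kernels $K$. We keep only the restriction $|a_v^\circ|^2\ge(4-\eps)L$ at the splits. Consider a segment with $\ell\ge1$ steps that ends at $v$. Its other users occur only in the kernels of its own steps. Integrating them out, and using Cauchy--Schwarz and \eqref{eq:gauss}, gives
\[
(K^\ell1)(a_v)\le\|K(a_v,\cdot)\|_2\,e^{-(\ell-1)J}\le n^{-1+\eps/8+o(1)}e^{-(\ell-1)J}\le n^{\eps/4}e^{-\ell J}.
\]
The remaining kernels are the edges of a loopless multigraph on the splits and the unshared users. A split has one edge for each of its two outgoing steps. An unshared user has one for its incoming step and one for its outgoing step. So every component is a cycle of some length $\ell\ge2$, and it contributes $R_\ell\le e^{-\ell J+\Delta}$. Following predecessors from an unshared user leads to a split in the same component, so there are at most $q$ components. The integral over the features is thus at most $(n^{\eps/4}e^\Delta)^qe^{-sJ}$.

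Multiplying these bounds with the prefactor in \eqref{eq:weight}, and using $\Delta=o(L)$, proves \eqref{eq:pair}.

Up to the names of the users, a pair of cycles is determined by the length of each segment and its starting position in each cycle. This gives at most $L^{9q}$ patterns, each with at most $n^s$ labelings. Now $n^se^{-s(J+\beta/L)}=e^{s(\kappa-\beta)/L}$ and $s\le k+k'$. Summing the geometric series over $q\ge1$ completes the proof.
\end{proof}

Suppose that $\lambda_2=O(1)$. Then $n^2e^{-I}=O(\sqrt L)$. This is immediate if $I\ge2L$, and otherwise it follows from \eqref{eq:count} and $\sigma^2\le2I$. In particular $J\ge I/2\ge L-O(\log L)$. Using \eqref{eq:count} once more, we obtain two cases:
\begin{equation}\label{eq:cases}
\begin{aligned}
\delta\le-\log L&\quad\Longrightarrow\quad\textstyle\sum_{k\ge3}n^kR_k=O(L^{-1/2}),\\
\delta>-\log L&\quad\Longrightarrow\quad\text{the model is near-critical.}
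\end{aligned}
\end{equation}

\begin{lemma}\label{lem:poisson}
The following hold for every covariance.
\begin{enumerate}
\item[(a)] Fix $k_0\ge2$ and suppose that $\mu=\sum_{k=2}^{k_0}\lambda_k=O(1)$. Then the probability that no cycle of length at most $k_0$ is augmenting is $e^{-\mu}+o(1)$.
\item[(b)] If $\lambda_2\to\infty$, then with high probability some $2$-cycle is augmenting.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We use the Chen--Stein bound \cite[Theorem 1]{AGG}. Let $N=\sum X_\Gamma$ be a sum of indicators indexed by cycles, where $X_\Gamma$ depends only on the users of $\Gamma$. Then
\[
\big|\Pr[N=0]-e^{-\E N}\big|\le\sum_{\Gamma\cap\Gamma'\ne\emptyset}\E X_\Gamma\,\E X_{\Gamma'}+\sum_{\Gamma\cap\Gamma'\ne\emptyset,\ \Gamma\ne\Gamma'}\E[X_\Gamma X_{\Gamma'}].
\]
In both applications below, the first sum is at most $k_0^2\mu^2/n=o(1)$ by symmetry.

In the first case of \eqref{eq:cases}, cycles of length at least three are negligible, and we let $N$ count augmenting $2$-cycles. Let $S,S'$ be the gains of the cycles $(1,2)$ and $(1,3)$. As in \cite{DCK19}, both are augmenting with probability at most $\E e^{(S+S')/2}=R_3$. So the second sum is at most $n^3R_3=o(1)$.

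In the second case, take $w=1/2$, $\beta=1$ and $\eps$ small, and let $N$ count confined cycles of length at most $k_0$. Since $\kappa/L=o(L)$, the second sum is $o(1)$ by Lemma~\ref{lem:pairs}. An augmenting cycle of length $k\le k_0$ that is not confined has an irregular step, or a regular step with $|g_t|>L/(2k_0)$. This has $\Q$-probability at most $n^{-c}$, by Lemma~\ref{lem:irregular} and \eqref{eq:gh}. By \eqref{eq:tilt}, the expected number of such cycles is at most $n^{k-c}R_k=n^{-c+o(1)}$. So $\E N=\mu-o(1)$, and with high probability $N$ counts all augmenting cycles of length at most $k_0$.

(b) If $p_2$ is bounded away from zero, use $\lfloor n/2\rfloor$ disjoint pairs of users. If $p_2\to0$, fix $A>0$ and let $n'$ be least with $\binom{n'}2p_2\ge A$. Then $n'\to\infty$, $n'\le n$ and $\binom{n'}2p_2\to A$. By (a) applied to the first $n'$ users, the probability that no $2$-cycle is augmenting is at most $e^{-A}+o(1)$. Let $A\to\infty$.
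\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ach}]
Fix $\bar\kappa\in(0,4\pi^2)$ with $\kappa\le\bar\kappa$ for large $n$. Then $I\ge J\ge1$, so \eqref{eq:lambda} gives $\lambda_2\le\Lambda\le C\lambda_2$. The order of $\Lambda$ follows from \eqref{eq:count}. If $\lambda_2\to\infty$, the theorem follows from Lemma~\ref{lem:poisson}(b). So assume $\lambda_2=O(1)$. In the first case of \eqref{eq:cases}, it follows from Lemma~\ref{lem:poisson}(a) with $k_0=2$.

In the near-critical case, choose $w>1$ with $\bar\kappa<4\pi^2/w^2$, and a small $\eps<w-1$. By Lemma~\ref{lem:flat}(b), with high probability $\calG$ holds and $\calW$ is empty, so that every cycle is flat. Fix $A\ge1$ and $k_0\ge2$. By Lemma~\ref{lem:flat}(a), an augmenting cycle longer than $AL$ exists with probability at most
\[
o(1)+C\sum_{k>AL}k^{-1}e^{-ck/L}\le o(1)+C/A.
\]
By \eqref{eq:lambda}, $\sum_{k_0<k\le AL}\lambda_k\le Ce^{\bar\kappa A}k_0^{-1/2}$. Here $C$ depends on neither $A$ nor $k_0$. Together with Lemma~\ref{lem:poisson}(a), this gives
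\[
\limsup_{n\to\infty}\big|\Pr[\text{MAP is correct}]-e^{-\Lambda}\big|\le C/A+Ce^{\bar\kappa A}k_0^{-1/2}.
\]
Let $k_0\to\infty$, and then $A\to\infty$.
\end{proof}

\subsection{Converse analysis}

We apply the second moment method to confined cycles whose length is of order $L^2$. Disjoint cycles are then extracted with Tur\'an's theorem, as is done for swaps in \cite{WWXY}.

\begin{lemma}\label{lem:many}
Fix $w\in(0,1)$ and $0<\chi<(1-w)/2$. If the model is near-critical and $\liminf\kappa>4\pi^2/w^2$, then with high probability there are at least $n^{(1-w)/2-\chi}$ disjoint augmenting cycles.
\end{lemma}

\begin{proof}
Put $\beta_*=4\pi^2/w^2$. Fix $A$ with $A(\kappa-\beta_*)\ge3$ for large $n$, and let $k=\lceil AL^2\rceil$. Fix $0<\beta<\beta_*<\beta'$ with $A(\beta'-\beta)\le\chi/8$. Finally, fix $\eps\le\chi/6$ so small that Lemma~\ref{lem:pairs} applies and $(1+\eps/8)\beta_*<\beta'$. Let $N$ be the number of confined $k$-cycles.

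We first bound $\E N$ from below. Under the cycle measure $\Q$, Lemma~\ref{lem:irregular} shows that \eqref{eq:regular} holds at all steps with high probability. Condition on such $a_t$, put $S_t=g_1+\dots+g_t$, and consider the constraints
\begin{equation}\label{eq:slabs}
\max_{t\le k}|S_t|\le\frac{wL-1}2,\qquad|S_k|\le1,\qquad|\ip{\xi_t}{a_t^\circ}|\le\frac{\eps L}2\quad(t\in[k]).
\end{equation}
If these hold and $S_k\ge0$, the cycle is confined. Indeed, all steps are regular by \eqref{eq:gh}, and each block has gain $S_t-S_s$ or $S_k-(S_t-S_s)$.

The $S_t$ are distributed as a Brownian motion $B$ sampled at times up to $T=(8+\eps)kL$. Stopping the martingale $\cos(\pi B_s/2x)\,e^{\pi^2s/(8x^2)}$ when $|B_s|=x$ gives
\[
\Pr\Big[\sup_{s\le T}|B_s|\le x\Big]\ge e^{-\pi^2T/(8x^2)}.
\]
So the first constraint in \eqref{eq:slabs} has probability at least $e^{-\beta'k/L}$. The second has probability at least $c/\sqrt{kL}$, and each of the last $k$ has probability at least $1-n^{-c}$.

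\v Sid\'ak's inequality \cite{Sidak} states that every centered Gaussian vector $(G_j)$ satisfies
\[
\Pr[|G_j|\le c_j\text{ for all }j]\ge\Pr[|G_1|\le c_1]\,\Pr[|G_j|\le c_j\text{ for all }j\ge2].
\]
Applying it $k+1$ times shows that \eqref{eq:slabs} has probability at least $n^{-o(1)}e^{-\beta'k/L}$. By the symmetry $\xi\mapsto-\xi$, half of this probability has $S_k\in[0,1]$. There are $(1-o(1))n^k/k$ cycles, and $R_k\ge e^{-kJ}$. Hence \eqref{eq:tilt} gives
\[
\E N\ge n^{-o(1)}e^{k(\kappa-\beta')/L}\ge n^{2-o(1)}.
\]

Let $Y$ be the number of ordered pairs of distinct intersecting confined $k$-cycles. By Lemma~\ref{lem:pairs},
\[
\frac{\E Y}{(\E N)^2}\le n^{-(1-w)/2+3\eps+2A(\beta'-\beta)+o(1)}\le n^{-(1-w)/2+3\chi/4+o(1)}.
\]
Disjoint cycles are independent, so $\operatorname{Var}N\le\E N+\E Y=o((\E N)^2)$. With high probability, therefore, $N\ge\E N/2$ and $Y\le(\E N)^2n^{-(1-w)/2+7\chi/8}$. The intersection graph of the confined $k$-cycles has $N$ vertices and average degree $Y/N$. By Tur\'an's theorem it has an independent set of size at least $N^2/(N+Y)\ge n^{(1-w)/2-\chi}$.
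\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:con}]
It suffices to show that the MAP estimator fails. If $\lambda_2\to\infty$, it fails by Lemma~\ref{lem:poisson}(b). By \eqref{eq:count}, this covers the second hypothesis. If $\lambda_2=O(1)$ and $\liminf\kappa>4\pi^2$, the model is near-critical by \eqref{eq:cases}. Lemma~\ref{lem:many}, with $w$ close to one, then supplies an augmenting cycle with high probability.
\end{proof}

\section{Partial alignment}

\subsection{Achievability analysis}

Below the threshold, climbs exist, but few users lie on minimal ones. The next lemma shows that a long augmenting cycle must visit these users often.

\begin{lemma}\label{lem:length}
Suppose that $\calG$ holds. Let $\calW'$ be a set of users such that every path that avoids $\calW'$ and has $k\ge L^3$ users has gain less than $-k/L^2$. Then an augmenting cycle with $j\ge1$ users in $\calW'$ has length at most $5L^6j$.
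\end{lemma}

\begin{proof}
A path with fewer than $L^3$ users has gain at most $3L^4$. So every path that avoids $\calW'$ and has $k$ users has gain at most $4L^4-k/L^2$. Delete the $j$ users of $\calW'$ from an augmenting cycle of length $\ell$. This removes at most $2j$ steps and leaves at most $j$ paths. Hence $0\le6Lj+4L^4j-(\ell-j)/L^2$, which gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:achP}]
If $\delta\le-1$, then by \eqref{eq:count} the expected number of errors is at most $\sum_{k\ge2}n^kR_k\le Cn^2e^{-I}=n^{o(1)}$. Otherwise $I/2\le J\le L+1$, so the model is near-critical. We may assume that $\kappa$ converges in $[-\infty,\infty]$, and then $\gamma$ converges to some $\gamma_0\in[0,1/2]$. Whenever the hypotheses of Lemma~\ref{lem:length} hold, the number of errors is at most
\begin{equation}\label{eq:errors}
5L^6|\calW'|+(\text{total length of the augmenting cycles that avoid }\calW').
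\end{equation}

Suppose first that $\gamma_0<1/2$. For any fixed $w\in(0,1-2\gamma_0)$ we have $\lim\kappa<4\pi^2/w^2$, so Lemma~\ref{lem:flat} applies. Take $\calW'=\calW$. Part (c) gives the hypotheses of Lemma~\ref{lem:length} with high probability. By parts (a) and (b), the expectation of \eqref{eq:errors} on $\calG$ is at most $n^{(1-w+\eps)/2+o(1)}+C\lambda_2L$, and $\lambda_2=n^{o(1)}$. Take $w$ close to $1-2\gamma_0$ and $\eps$ small, and apply Markov's inequality.

Now suppose that $\gamma_0=1/2$. Fix $\eps<\min(\chi,1)$ and let $\calW'$ be the set of ambiguous users. By \eqref{eq:tilt} and \eqref{eq:Z} with $k=1$, we have $\E|\calW'|\le n^{(1+\eps)/2+o(1)}$. Every step of a path or cycle that avoids $\calW'$ is irregular. By Lemma~\ref{lem:irregular}, the second term of \eqref{eq:errors} has expectation at most
\[
\sum_{k\ge2}e^{k\delta+\Delta}n^{-ck}=o(1).
\]
Likewise, the expected number of paths that violate the hypothesis of Lemma~\ref{lem:length} is at most
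\[
\sum_{k\ge L^3}n\,e^{(k-1)\delta+k/(2L^2)}n^{-c(k-1)}=o(1).
\]
Markov's inequality again completes the proof.
\end{proof}

\subsection{Converse analysis}

The MAP estimator need not minimize the number of errors, so we argue with the posterior distribution. Augmenting cycles are used to bound posterior mass in a similar way in \cite{DWXY,WWXY}.

\begin{lemma}\label{lem:switch}
For every algorithm and all integers $N>j\ge0$,
\[
\Pr[\text{at most $j$ errors}]\le\Pr[\text{there are no $N$ disjoint augmenting cycles}]+\frac{j+1}{N-j}.
\]
\end{lemma}

\begin{proof}
Condition on the databases and on the output $\hat m$, and let $P$ be the posterior law of $M$. Let $\calM$ be the set of matchings $m$ that differ from $\hat m$ on at most $j$ users and that have $N$ disjoint cycles which are augmenting relative to $m$.

For $m\in\calM$, at least $N-j$ of these cycles avoid every user on which $m$ and $\hat m$ differ. Applying one of them to $m$ gives a matching $m'$ with $P(m')\ge P(m)$. The matchings $m'$ and $\hat m$ differ along at most $j+1$ cycles, and $m$ is recovered from $m'$ by undoing one of them. So each $m'$ arises at most $j+1$ times, and $(N-j)P(\calM)\le j+1$. Averaging proves the lemma.
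\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conP}]
Here $I/2\le J\le L$, so the model is near-critical. We may assume that $\gamma\to\gamma_0\in(0,1/2]$ and that $\chi<\gamma_0$. Every $w\in(1-2\gamma_0,1)$ satisfies $\liminf\kappa>4\pi^2/w^2$. Taking $w$ close to $1-2\gamma_0$, Lemma~\ref{lem:many} gives $N=\lceil n^{\gamma_0-\chi/2}\rceil$ disjoint augmenting cycles with high probability. Apply Lemma~\ref{lem:switch} with $j=\lfloor n^{\gamma-\chi}\rfloor$.
\end{proof}

\appendix
\section{Additional proofs}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:irregular}]
Under $\Q$, the vector $(a_1,\dots,a_k)$ is centered Gaussian, with precision form
\[
\sum_{t,i}\frac{a_{t,i}^2}{\alpha_i}+\frac14\sum_t|y_t|^2 .
\]
Different features are independent. In all three cases $\sum_ty_{t,i}^2\le4\sum_ta_{t,i}^2$. So the covariance matrix of $(a_{t,i})_{t\in[k]}$ has its eigenvalues in $[\alpha_i/(1+\alpha_i),\alpha_i]$, and its entries are within $\alpha_i^2$ of those of $\alpha_i$ times the identity. The precision form dominates $y_{t,i}^2/4$, so also $\E_\Q y_{t,i}^2\le\min(4,2\alpha_i)\le6\rho_i^2$. Use the first estimate for weak features and the second for strong ones. By \eqref{eq:weak}, uniformly over $k$ and over steps $t$,
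\begin{equation}\label{eq:means}
\E_\Q|y_t|^2=(8+o(1))L,\qquad\E_\Q|a_t^\circ|^2=(4+o(1))L,\qquad\E_\Q\ip{a_{t-1}^\circ}{a_t^\circ}=o(L).
\end{equation}

By \eqref{eq:gh}, a step is irregular for one of seven reasons. Either one of the six one-sided inequalities in \eqref{eq:regular} fails, or they all hold and $|\ip{\xi_t}{a_t^\circ}|>\eps L/2$. If all steps of a nonempty set $B$ are irregular, then some $B'\subseteq B$ with $|B'|\ge|B|/7$ shares a reason. There are at most $7\cdot2^{|B|}$ choices of subset and reason, so it suffices to bound each by $n^{-c|B'|}$. For the seventh reason this follows from the independence of the $\xi_t$, since $|a_t^\circ|^2\le5L$.

For the other reasons, let $H$ be the sum over $t\in B'$ of the relevant quadratic form in \eqref{eq:means}. Then $H$ must differ from its mean by at least $\eps L|B'|/2$. Diagonalize it as $H=\sum_j\nu_jG_j^2$, with independent standard Gaussians $G_j$. We have
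\[
\max_j|\nu_j|\le4,\qquad\sum_j|\nu_j|\le9L|B'|.
\]
For the two squared norms, this holds because $H$ is nonnegative, is at most four times the precision form, and has mean at most $9L|B'|$. For the inner product, it holds because $|H|$ is bounded by the form $\frac12\sum_{t\in B'}(|a_{t-1}^\circ|^2+|a_t^\circ|^2)$, which has those three properties. Consequently, for $|\theta|\le1/16$,
\[
\E_\Q e^{\theta(H-\E_\Q H)}\le e^{2\theta^2\sum_j\nu_j^2}\le e^{72\theta^2L|B'|}.
\]
Chernoff's bound with $\theta=\pm\eps/288$ gives the required estimate.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:walk}]
Choose $w'>w$ and $\eps_0\in(0,1)$ with $\beta'=(1-\eps_0/8)\,4\pi^2/w'^2>\beta$. Put
\[
\psi(y)=\cos\frac{\pi(y-wL/2)}{w'L},\qquad\nu=\frac{w'-w}4,\qquad\zeta=\frac\pi{w'}\tan\frac{\pi(w+w')}{4w'}.
\]
On the interval $[-\nu L,(w+\nu)L]$, the function $\psi$ is bounded below by a positive constant and satisfies $|(\log\psi)'|\le\zeta/L$. Define
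\[
F(y)=\begin{cases}\psi(0)e^{\zeta y/L},&y<0,\\ \psi(y),&0\le y\le wL,\\ 0,&y>wL.\end{cases}
\]
Then $F\le\psi$ on that interval, and $F\le\psi+2$ everywhere. For $x\in[0,wL]$ and $G\sim\calN(0,V)$ with $|V-8L|\le\eps_0L$, it follows that
\[
\E F(x+G)\le e^{-\pi^2V/(2w'^2L^2)}\psi(x)+2\Pr[|G|>\nu L]\le e^{-\beta'/L}F(x)+n^{-c}\le e^{-\beta/L}F(x).
\]

Let $m_t=\min_{s\le t}S_s$ and $D_t=S_t-m_t$. The event in the lemma is $\{D_t\le wL\text{ for all }t\le k\}$. Put
\[
T_t=e^{\zeta m_t/L}F(D_t)\,\mathbf 1\{D_s\le wL\text{ for all }s\le t\}.
\]
By the definition of $F$ on the negative half-line,
\[
e^{\zeta m_t/L}F(D_t)=e^{\zeta m_{t-1}/L}F(D_{t-1}+S_t-S_{t-1}).
\]
Hence $\E T_t\le e^{-\beta/L}\E T_{t-1}$, and $\E T_k\le e^{-\beta k/L}$. On the event in the lemma, $S_k\le m_k+wL$ and $F(D_k)\ge c$, so $e^{\zeta S_k/L}\le CT_k$. This proves the claim.
\end{proof}

\begin{thebibliography}{99}
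\bibitem{CMK} D.~Cullina, P.~Mittal and N.~Kiyavash, ``Fundamental limits of database alignment,'' \emph{IEEE ISIT}, pp.~651--655, 2018.
\bibitem{DCK19} O.~E.~Dai, D.~Cullina and N.~Kiyavash, ``Database alignment with Gaussian features,'' \emph{AISTATS}, pp.~3225--3233, 2019. arXiv:1903.01422.
\bibitem{KNW} D.~Kunisky and J.~Niles-Weed, ``Strong recovery of geometric planted matchings,'' \emph{SODA}, 2022. arXiv:2107.05567.
\bibitem{WWXY} H.~Wang, Y.~Wu, J.~Xu and I.~Yolou, ``Random graph matching in geometric models: the case of complete graphs,'' \emph{COLT}, 2022. arXiv:2202.10662.
\bibitem{WH} R.~Wang and J.~Hu, ``Shared information governs multi-view planted matching,'' arXiv:2611.32892, 2026.
\bibitem{DCK20} O.~E.~Dai, D.~Cullina and N.~Kiyavash, ``Achievability of nearly-exact alignment for correlated Gaussian databases,'' \emph{IEEE ISIT}, pp.~1230--1235, 2020.
\bibitem{WYFM} T.~L.~H.~Wee, K.~Y.~Yang, Z.~Fan and C.~Mao, ``Geometric planted matchings in high dimensions: the power of multiple views,'' arXiv:2607.09026, 2026.
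\bibitem{DCK23} O.~E.~Dai, D.~Cullina and N.~Kiyavash, ``Gaussian database alignment and Gaussian planted matching,'' arXiv:2307.02459, 2023.
\bibitem{MW} C.~Mathieu and D.~B.~Wilson, ``The min mean-weight cycle in a random network,'' arXiv:1201.3955, 2012.
\bibitem{DSW} J.~Ding, N.~Sun and D.~B.~Wilson, ``Supercritical minimum mean-weight cycles,'' arXiv:1504.00918, 2015.
\bibitem{Craig} J.~W.~Craig, ``A new, simple and exact result for calculating the probability of error for two-dimensional signal constellations,'' \emph{IEEE MILCOM}, 1991.
\bibitem{AGG} R.~Arratia, L.~Goldstein and L.~Gordon, ``Two moments suffice for Poisson approximations: the Chen--Stein method,'' \emph{Ann. Probab.}, vol.~17, pp.~9--25, 1989.
\bibitem{Sidak} Z.~\v Sid\'ak, ``Rectangular confidence regions for the means of multivariate normal distributions,'' \emph{J. Amer. Statist. Assoc.}, vol.~62, pp.~626--633, 1967.
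\bibitem{DWXY} J.~Ding, Y.~Wu, J.~Xu and D.~Yang, ``The planted matching problem: sharp threshold and infinite-order phase transition,'' arXiv:2103.09383, 2021.
\end{thebibliography}

\end{document}
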